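\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\VC}{\operatorname{VCdim}}
\title{A Square-Root Law for the VC Dimension of\\ Autoregressive Linear Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An autoregressive linear threshold function (LTF) extends a $d$-bit prompt by applying one threshold rule $T$ times to a sliding window, and outputs the last bit. Doron-Arad, Mehalel, and Mossel recently proved that this class has VC dimension $\Theta(d^2)$ when $T\ge d^2$. We determine the VC dimension for all $d$ and $T$ up to logarithmic factors: it is $\widetilde\Theta(d\min\{d,\sqrt T\})$. For $T\le d^2$ we prove an upper bound of $O(d\sqrt T\log d)$ and a lower bound of $\Omega(d\sqrt T/\log T)$, which improves to $\Omega(d\sqrt T)$ once $T\ge d\log^2d$. In particular, quadratic VC dimension requires a nearly quadratic number of steps. At $T=d$, where the previous bounds were $\Omega(d)$ and $O(d^2)$, the VC dimension is $d^{3/2+o(1)}$.
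\end{abstract}

\section{Introduction}\label{sec:introduction}

A simple rule can behave in complicated ways when it is applied to its own output. Language models take advantage of this by generating intermediate tokens before they answer. It is natural to ask how much expressive power each additional token provides, and how many training examples that power costs.

Joshi et al.~\cite{joshi2025} formalized the question by iterating a fixed next-token rule $T$ times and treating the last token as the prediction. Under \emph{end-to-end} (e2e) supervision the learner sees only this token, while under \emph{chain-of-thought} (CoT) supervision it sees all $T$ tokens. Their basic example takes the rule to be a \emph{linear threshold function} (LTF). We use the notation of~\cite{dmm2026}. For $w\in\mathbb Q^d$ and a prompt $x=(x_{1-d},\ldots,x_0)\in\{0,1\}^d$, let $z_t=x_t$ for $t\le0$, and let
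\begin{equation}\label{eq:model}
z_t=\mathbf 1\Bigl\{\sum_{\ell=1}^d w_\ell z_{t-\ell}\ge1\Bigr\}\qquad(1\le t\le T).
\end{equation}
Write $f_w^T(x)=z_T$ and $\F_{d,T}=\{f_w^T:w\in\mathbb Q^d\}$. We call $T$ the \emph{horizon}. The VC dimension $\VC(\F_{d,T})$ is the largest number of prompts on which $\F_{d,T}$ realizes every labeling. At fixed accuracy and confidence, it equals the e2e sample complexity up to constant factors~\cite{blumer1989}.

Two upper bounds were known, $O(dT)$ and $O(d^2)$, both due to~\cite{joshi2025}. A lower bound of $\Omega(d)$ appears in~\cite{dmm2026online}. The work closest to ours is that of Doron-Arad, Mehalel, and Mossel~\cite{dmm2026}, who proved a lower bound of $\Omega(d^2)$ for $T\ge d^2$. With smaller parameters, their construction gives $\Omega(T)$ for $T\le d^2$. For $T\le d^2$, the known bounds were therefore
\[
\Omega(d+T)\le\VC(\F_{d,T})\le O(d\min\{d,T\}).
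\]
These agree at $T=1$ and at $T=d^2$, but at $T=d$ they leave open the whole range from linear to quadratic.

\paragraph{Our results.}
We improve both sides by polynomial factors, so that they meet up to logarithms. Throughout, $\log$ is the natural logarithm and $[n]=\{1,\ldots,n\}$. The first result extends the lower bound of~\cite{dmm2026} to every horizon.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all integers $d,T\ge1$,
\[
\VC(\F_{d,T})\ge c\,d\min\Bigl\{d,\frac{\sqrt T}{\log(2T)}\Bigr\}.
\]
If $T\ge d\log^2d$, then $\VC(\F_{d,T})\ge c\,d\min\{d,\sqrt T\}$.
\end{theorem}

The case $T\ge d^2$ is the main theorem of~\cite{dmm2026}, apart from the value of the constant, which we do not optimize. The second result shows that the square root is the true rate of growth.

\begin{theorem}\label{thm:upper}
There is a constant $C>0$ such that, for all integers $d,T\ge1$,
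\[
\VC(\F_{d,T})\le C\,d\min\bigl\{d,\sqrt T\log(2d)\bigr\}.
\]
The same bound holds with real weights and an arbitrary real threshold.
\end{theorem}

Thus, for $T=\lceil d^\alpha\rceil$ with $0\le\alpha\le2$, the VC dimension is $d^{1+\alpha/2+o(1)}$. VC dimension $\Omega(d^2)$ requires $T=\Omega(d^2/\log^2d)$, so the horizon in~\cite{dmm2026} is optimal up to a factor $O(\log^2d)$. A gap remains between the two theorems: it is $O(\log d)$ for $T\ge d\log^2d$ and $O(\log^2d)$ in general.

\paragraph{Implication for learning.}
With CoT supervision, the sample complexity at fixed accuracy and confidence is $\Theta(d)$ for every horizon~\cite{hanneke2026,dmm2026online}. Our results show that hiding the intermediate tokens multiplies it by $\widetilde\Theta(\min\{d,\sqrt T\})$. In particular, the ratio tends to infinity whenever both $d$ and $T$ do. The construction of~\cite{dmm2026} gives this conclusion only when $T/d\to\infty$.

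\paragraph{Further related work.}
For general base classes, the e2e VC dimension can grow linearly in $T$~\cite{joshi2025}, or at essentially any slower rate~\cite{hanneke2026}. In online learning, the optimal mistake bound for autoregressive LTFs is $\Theta(d^2)$ at every horizon~\cite{dmm2026online}.

Our proofs use several existing ideas. Storing labels in the digits of weights is standard for neural networks~\cite{bartlett2019}. From~\cite{dmm2026} we take the division of the work among a selector, a pointer, a test, and an output, the marker bit that supplies position-dependent biases, and the shifting of prompts to align the answer with time $T$. Positions with distinct differences are used to merge several gates into one neuron both there and by Magen, Joshi, and Vardi~\cite{magen2026}. Single neurons that sustain many different periods appear in the study of neuronal recurrence equations~\cite{cosnard1992}, and the span of periodic sequences is well understood in signal processing~\cite{tenneti2015}. In the upper bound, counting sign patterns one round at a time is classical~\cite{baum1989}. Lemma~\ref{lem:cover} is a pigeonhole argument of the kind used for coin weighing~\cite{erdos1963}, and our bound on the number of scales is a variant of Goemans' lemma on geometrically decreasing subset sums (see~\cite{radzik1992}).

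\subsection{Overview of the techniques}\label{sec:overview}

\subsubsection*{Theorem~\ref{thm:lower}: the lower bound}

The construction of~\cite{dmm2026} reads the $m$ digits of a stored number in $\Theta(m)$ rounds of $q=\Theta(m)$ steps, so a horizon $T$ allows $m\approx\sqrt T$. The number is selected by a $q$-periodic pattern. Since such patterns span only $q$ dimensions, about $\sqrt T$ numbers are accessible, however large $d$ is. Our aim is to make $\Omega(d)$ numbers accessible.

\paragraph{Letting the prompt choose the period.}
We let the length $q$ of a round depend on the prompt. The patterns whose period is one of $M$ consecutive integers near $q$ span $\Omega(Mq)$ dimensions, and a single linear recurrence of order $O(Mq)$ sustains all of them. This gives $\Omega(Mq)$ stored numbers in $O(Mq)$ weights. When $T$ is smaller than $d$, we repeat this arrangement in about $d/T$ separate zones of the window.

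\paragraph{Remembering digits under a variable period.}
Each recovered digit has to reappear every $q$ steps, although the weights cannot depend on $q$. The recurrence does this for a digit only after the digit has been present for about $M$ rounds. We move the $O(M)$ younger digits by a sequence of hops whose lengths come from a fixed set and add up to $q$, as in a barrel shifter. There is room for these hops when $q$ is at least of order $M\log^2M$. This condition is the only source of logarithms in Theorem~\ref{thm:lower}.

\subsubsection*{Theorem~\ref{thm:upper}: the upper bound}

Divide time into epochs of $k$ steps. Within an epoch, the newly generated bits meet only the weights $w_1,\ldots,w_k$. It therefore suffices to locate the contribution of the older bits among the $2^k$ subset sums of these weights. The differences between these sums occupy only $O(k)$ scales, where one scale spans a factor polynomial in $d$. At each scale, all windows with a small score are bounded linear combinations of $O(d)$ of them, over all prompts and all epochs together. Each of these $O(dk)$ special windows can be described with $O(\log d)$ bits, given the preceding scale. Once they are described, polynomially many sign tests determine an epoch, at a cost of $O(d\log d)$ bits. The total is $O(d(k+T/k)\log d)$ bits, and we take $k\approx\sqrt T$.

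\paragraph{Organization.}
Section~\ref{sec:tracks} builds a network of twelve threshold rules, and Section~\ref{sec:single} turns it into one LTF. Section~\ref{sec:parameters} completes the proof of Theorem~\ref{thm:lower}. Section~\ref{sec:upper}, which can be read independently, proves Theorem~\ref{thm:upper}.

\section{Shattering with Twelve Tracks}\label{sec:tracks}

A \emph{network} with $R$ tracks and memory $D$ is a system of rules
\begin{equation}\label{eq:network}
y_a(t)=\mathbf 1\Bigl\{\sum_{b=1}^R\sum_{\ell=0}^D W_{ab}(\ell)\,y_b(t-\ell)\ge h_a\Bigr\}\qquad(a\in[R])
\end{equation}
with rational coefficients, where $W_{ab}(0)=0$ for $b\ge a$. A \emph{run of length $\tau$} is a tuple of sequences $y_1,\ldots,y_R:\mathbb Z\to\{0,1\}$ satisfying \eqref{eq:network} for $1\le t\le\tau$. Its \emph{output} is $y_R(\tau)$. The conjunction or disjunction of a threshold test with a bit, or with a negated bit, is again a threshold test, as one sees by giving that bit a sufficiently large weight. We use this fact when writing rules.

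Fix positive integers $r,\Lambda,m,U,\tau$, put $M=2^r$ and $q_0=2r\Lambda$, and assume that
\begin{equation}\label{eq:conditions}
\Lambda\ge36rM,\qquad m\le q_0/2,\qquad \tau\ge3mq_0.
\end{equation}
Here $m$ is the number of digits of a stored number and $U$ is the number of zones. Define
\[
\cQ=\{q_0,\ldots,q_0+M-1\},\qquad Z=\sum_{q=q_0}^{q_0+M}q,\qquad \omega=4M.
\]
Since $M\ge2$ and $q_0\ge72M$, we have $3q_0\le Z\le2Mq_0$. Define integers $\phi_\ell$ and an operator $\Phi$ on sequences by
\[
\prod_{q=q_0}^{q_0+M}(1-\xi^q)=1-\sum_{\ell=1}^Z\phi_\ell\xi^\ell,
\qquad
\Phi y(t)=\sum_{\ell=1}^Z\phi_\ell\,y(t-\ell).
\]
The first lemma says that one recurrence sustains all the periods we need, and that these periods give many independent selectors.

\begin{lemma}\label{lem:periodic}
\textup{(a)} If $y$ agrees on $[t-Z,t-1]$ with a sequence $\tilde y$ of period $q\in[q_0,q_0+M]$, then $\Phi y(t)=\tilde y(t)$.

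\textup{(b)} There is a set $\cI$ of at least $Mq_0/2$ pairs $(q,a)$, with $q\in\cQ$ and $0\le a<q$, for which the vectors $(\ind{\ell\equiv a\ (\mathrm{mod}\ q)})_{\ell\in[Z]}$ are linearly independent.
\end{lemma}

\begin{proof}
For (a), let $\xi$ act as the delay by one step. The factor $1-\xi^q$ annihilates $\tilde y$, so the product does too. Hence $\tilde y(t)=\Phi\tilde y(t)=\Phi y(t)$.

For (b), consider the complex span of the vectors of all pairs $(q,a)$. It contains $(\zeta^\ell)_{\ell\in[Z]}$ whenever $\zeta^q=1$ for some $q\in\cQ$. There are at most $Z$ such roots $\zeta$, so these vectors are independent by the Vandermonde determinant. The sum $\sum_{q\in\cQ}q$ counts a root of order $e$ once for each multiple of $e$ in $\cQ$, hence at most $1+\lfloor(M-1)/e\rfloor$ times. There are at most $e$ roots of order $e$, so the number of distinct roots is at least
\[
Mq_0-\sum_{e=1}^{M-1}e\cdot\frac{M-1}{e}\ge Mq_0-M^2\ge Mq_0/2.
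\]
Let $\cI$ index a maximal independent subfamily.
\end{proof}

The next lemma provides the hop lengths. Define
\[
\cL=\{\Lambda\}\cup\{\Lambda-2i\omega:i\in[r]\}\cup\{\Lambda+2i\omega+2^{i-1}:i\in[r]\}.
\]

\begin{lemma}\label{lem:lags}
Distinct elements of $\cL$ differ by at least $2\omega$. Moreover, $\min\cL\ge2\omega$ and $2\min\cL\ge\max\cL+\omega$. Every $q\in\cQ$ is a sum of $2r$ elements of $\cL$, with repetitions allowed.
\end{lemma}

\begin{proof}
The separation is immediate. The two inequalities follow from $\Lambda\ge9r\omega$, $\min\cL=\Lambda-2r\omega$, and $\max\cL\le\Lambda+(2r+1)\omega$. Write $q=2r\Lambda+\sum_{i=1}^r\delta_i2^{i-1}$ with $\delta_i\in\{0,1\}$. For each $i$, take $\Lambda$ twice if $\delta_i=0$, and take $\Lambda-2i\omega$ and $\Lambda+2i\omega+2^{i-1}$ if $\delta_i=1$.
\end{proof}

\paragraph{Storing the labels.}
The network needs regular pauses in which no new digit equal to $1$ arrives. For $q\in\cQ$, we therefore use only the digit positions
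\[
J_q=\{0\le j<m:\ (j(q+1)\bmod 3Z)<Z\}.
\]
Let $\kappa=\lfloor Z/(q+1)\rfloor\ge2$. For each integer $c\ge0$, the interval $[3cZ,3cZ+Z)$ contains at least $\kappa$ multiples of $q+1$, and the next $2Z$ integers contain at most $2\kappa+2\le3\kappa$. Hence $|J_q|\ge m/4$. The prompts will be indexed by
\begin{equation}\label{eq:index}
\cX=\{(u,q,a,j):0\le u<U,\ (q,a)\in\cI,\ j\in J_q\},\qquad |\cX|\ge UMq_0m/8.
\end{equation}
Given $\lambda:\cX\to\{0,1\}$, Lemma~\ref{lem:periodic}(b) provides rational weights $V_{u(Z+\tau)+\ell}$, for $0\le u<U$ and $\ell\in[Z]$, with
\begin{equation}\label{eq:store}
\sum_{\ell\in[Z],\ \ell\equiv a\ (\mathrm{mod}\ q)}V_{u(Z+\tau)+\ell}
=\sum_{j\in J_q}2^{-j}\lambda(u,q,a,j)
\qquad(0\le u<U,\ (q,a)\in\cI).
\end{equation}
All other $V_\ell$ are zero.

\paragraph{The network.}
The twelve tracks, in order, have the following roles.
\begin{itemize}
\item The \emph{selector} $S$ picks a stored number, the \emph{clock} $K$ marks the test times, and the \emph{pointer} $P$ marks the current digit.
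\item The \emph{gate} $C$ marks the positions visited by recent digits, the \emph{home} track $H$ marks their final positions in each round, and the \emph{switch} $G$ marks the times at which the archive is reloaded.
\item The \emph{test} $X$ recovers a digit, $N$ writes this \emph{new} digit, and $F$ carries the \emph{fresh} digits.
\item The tracks $A'$ and $A$ form the \emph{archive} of older digits, and the \emph{output} $Y$ shows all digits found so far.
\end{itemize}
Their rules are
\begin{align}
y(t)&=\ind{\Phi y(t)\ge1}\quad(y\in\{S,K,P,C,H\}),\qquad G(t)=G(t-3Z),\label{eq:control}\\
X(t)&=K(t)\wedge\mathbf 1\Bigl\{\sum_\ell V_\ell S(t-\ell)-\sum_{i=0}^{m-1}2^{-i}Y(t-m+i)\notag\\
&\hspace{11em}+\sum_{i=0}^{m-1}(2-2^{-i})P(t-m+i-1)\ge2\Bigr\},\label{eq:X}\\
N(t)&=P(t)\wedge\bigvee_{\ell=q_0-m}^{q_0+M}X(t-\ell),\label{eq:N}\\
F(t)&=N(t)\vee\Bigl(C(t)\wedge\bigvee_{\ell\in\cL}F(t-\ell)\Bigr),\label{eq:F}\\
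A'(t)&=G(t)\wedge\ind{\Phi Y(t)\ge1},\qquad
A(t)=A'(t)\vee\bigl(\neg G(t)\wedge\ind{\Phi A(t)\ge1}\bigr),\label{eq:A}\\
Y(t)&=A(t)\vee\bigl(F(t)\wedge H(t)\bigr).\label{eq:Y}
\end{align}
This is a network with memory $(U-1)(Z+\tau)+3Z$. We call it the \emph{network of $\lambda$}. The next lemma shows that it recovers each label from an initial segment that does not depend on the labels.

\begin{lemma}\label{lem:network}
For every $\lambda:\cX\to\{0,1\}$ and $\iota\in\cX$, the network of $\lambda$ has a run of length $\tau$ with output $\lambda(\iota)$. The runs can be chosen so that their values at times $t\le1$ depend on $\iota$ but not on $\lambda$.
\end{lemma}

\begin{proof}
We write down twelve sequences and then check the rules. Let $\iota=(u,q,a,j^*)$. Put $\lambda_j=\lambda(u,q,a,j)$ for $j\in J_q$, and $\lambda_j=0$ for every other integer $j$. Choose $s_0\in[2,q+1]$ with $s_0\equiv\tau+m-j^*\pmod q$. For $j\in\mathbb Z$, define the test times and pointer times
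\[
s_j=s_0+jq,\qquad p_j=s_{j+1}-m+j=p_0+j(q+1).
\]
The times $p_0,\ldots,p_{m-1}$ are distinct modulo $q$.

By Lemma~\ref{lem:lags}, write $q=\ell_1+\cdots+\ell_{2r}$ with $\ell_e\in\cL$. Let $o_0=0$ and $o_e=\ell_1+\cdots+\ell_e$. The \emph{packets} are the intervals
\[
I_{j,e}=\{p_j+o_e-n:0\le n<\omega\}\qquad(j\in\mathbb Z,\ 0\le e<2r).
\]
The right end of $I_{j,e}$ exceeds that of the preceding packet by $\ell_e$ if $e\ge1$, and by $\ell_{2r}+1$ if $e=0$. In particular, the packets are disjoint.

Let $K,P,C,H$ be the indicators of $\{s_j\}_j$, $\{p_j\}_j$, $\bigcup_{j,e}I_{j,e}$, and $\bigcup_jI_{j,0}$, respectively. With $t'=t+u(Z+\tau)$, set
\[
S(t)=\ind{-Z<t'\le\tau,\ t'\equiv s_0-a\ (\mathrm{mod}\ q)},\qquad
G(t)=\ind{((t-p_0)\bmod3Z)\ge2Z}.
\]
For $j\in\mathbb Z$, $0\le e<2r$, and $0\le n<\omega$, set
\[
X(s_j)=\lambda_j,\qquad N(p_j)=\lambda_j,\qquad F(p_j+o_e-n)=\lambda_{j-n},
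\]
and let these three sequences vanish elsewhere. Finally, for $c\in\mathbb Z$, define
\begin{align*}
Y(t)&=\ind{t\equiv p_j\ (\mathrm{mod}\ q)\text{ for some $j$ with $\lambda_j=1$ and }p_j\le t},\\
Y_c(t)&=\ind{t\equiv p_j\ (\mathrm{mod}\ q)\text{ for some $j$ with $\lambda_j=1$ and }p_j<p_0+3(c+1)Z}.
\end{align*}
Call $[p_0+3cZ,\,p_0+3(c+1)Z)$ \emph{cycle $c$}. Let $A=Y_c$ on the last third of cycle $c$ and the first two thirds of cycle $c+1$, and let $A'=G\wedge A$.

The first six tracks do not depend on $\lambda$. The other six vanish for $t\le1$, because $p_0\ge s_0\ge2$. Also, $p_{j^*}\equiv\tau\pmod q$ and $p_{j^*}\le(m+1)q\le3mq_0\le\tau$, so $Y(\tau)=\lambda_{j^*}=\lambda(\iota)$. It remains to verify the rules for $1\le t\le\tau$.

The clock has period $q$, the tracks $P,C,H$ have period $q+1$, and $G$ has period $3Z$. On $(-Z,\tau]$, the selector agrees with a $q$-periodic sequence if $u=0$, and is zero if $u\ge1$. Thus \eqref{eq:control} holds by Lemma~\ref{lem:periodic}(a).

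\medskip\noindent\textbf{Claim 1.} Rules \eqref{eq:X} and \eqref{eq:N} hold.

\noindent\emph{Proof.}
Both sides of \eqref{eq:X} vanish unless $t=s_j$ for some $j$, and then $j\ge-1$ since $t\ge1$. For $\ell\in[Z]$, the time $t-\ell$ lies in $(-Z,\tau]$, an interval of $Z+\tau$ integers. Hence, for $0\le u'<U$,
\[
S\bigl(t-u'(Z+\tau)-\ell\bigr)=\ind{u'=u,\ \ell\equiv a\ (\mathrm{mod}\ q)}.
\]
By \eqref{eq:store}, the first sum in \eqref{eq:X} equals $\sum_i2^{-i}\lambda_i$. For $0\le i<m$ we have $s_j-m+i=p_i+(j-1-i)q$ and $s_j-m+i-1=p_{j-1}+i-j$. Therefore
\[
Y(s_j-m+i)=\lambda_i\ind{i<j},\qquad
P(s_j-m+i-1)=\ind{i\equiv j\ (\mathrm{mod}\ q+1)}.
\]
The difference of the first two sums is thus $\eta=\sum_{i\ge j}2^{-i}\lambda_i<2$, and the third sum has at most one nonzero term. If $j=-1$, the third sum is zero and the test fails. If $j\ge m$, then $\eta=0$ and the third sum is less than $2$, so the test fails again. If $0\le j<m$, the test reads $\eta\ge2^{-j}$, which holds exactly when $\lambda_j=1$. In every case the result is $\lambda_j$.

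Both sides of \eqref{eq:N} vanish unless $t=p_{j'}$ for some $j'$. For $0\le j<m$, the lag $p_j-s_j=q-m+j$ lies in $[q_0-m,q_0+M]$. Since $m+M<q+1$, the lag $p_{j'}-s_j$ lies in this interval only for $j'=j$. The right side of \eqref{eq:N} is therefore $\lambda_{j'}$.\hfill$\blacksquare$

\medskip\noindent\textbf{Claim 2.} Rule \eqref{eq:F} holds.

\noindent\emph{Proof.}
Both sides vanish outside the packets. Let $t=p_j+o_e-n\in I_{j,e}$, so that the right end of this packet is $t+n$. Put $(\ell^*,\varepsilon)=(\ell_e,0)$ if $e\ge1$, and $(\ell^*,\varepsilon)=(\ell_{2r},1)$ if $e=0$. The preceding packet ends at $t+n-\ell^*-\varepsilon$.

Suppose that $\ell\in\cL$ and that $t-\ell$ lies in a packet. Since $\ell\ge2\omega$, this packet comes before $I_{j,e}$. Packets that are two or more places before $I_{j,e}$ end no later than
\[
t+n-2\min\cL<t-\max\cL,
\]
by Lemma~\ref{lem:lags}. So $t-\ell$ lies in the preceding packet, and $t-\ell=t+n-\ell^*-\varepsilon-n'$ for some $0\le n'<\omega$. This gives $|\ell-\ell^*|\le\omega$, and hence $\ell=\ell^*$ and $n'=n-\varepsilon$.

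If $e\ge1$, then $N(t)=0$ and the disjunction over $\cL$ equals $F(p_j+o_{e-1}-n)=\lambda_{j-n}$. If $e=0$ and $n\ge1$, then $N(t)=0$ and the disjunction equals $F(p_{j-1}+o_{2r-1}-(n-1))=\lambda_{j-n}$. If $e=n=0$, the disjunction is zero and $N(t)=\lambda_j$.\hfill$\blacksquare$

\medskip\noindent\textbf{Claim 3.} Rules \eqref{eq:A} and \eqref{eq:Y} hold.

\noindent\emph{Proof.}
By the definition of $J_q$, every $p_j$ with $\lambda_j=1$ lies in the first third of its cycle. Hence $Y=Y_c$ on the last two thirds of cycle $c$. Note also that $Y_c$ has period $q$.

If $G(t)=1$, then $t$ lies in the last third of some cycle $c$, and $Y=Y_c$ on $[t-Z,t-1]$. Lemma~\ref{lem:periodic}(a) gives $\Phi Y(t)=Y_c(t)=A(t)$. If $G(t)=0$, then $t$ lies in the first two thirds of some cycle $c+1$, and $A=Y_c$ on $[t-Z,t]$. The same lemma gives $\Phi A(t)=A(t)$. This proves \eqref{eq:A}.

Keep this value of $c$. Every $p_j$ with $\lambda_j=1$ in a cycle up to $c$ precedes $t$, so $A(t)\le Y(t)$. Since $p_{i+n}-n=p_i+nq$,
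\[
F(t)\wedge H(t)=\ind{t=p_i+nq\text{ for some $i,n$ with }\lambda_i=1,\ 0\le n<\omega}\le Y(t).
\]
Conversely, suppose that $Y(t)=1$ and $A(t)=0$. Then $t=p_i+nq$ with $\lambda_i=1$, $n\ge0$, and
\[
p_i\ge p_0+3(c+1)Z>t-2Z.
\]
Thus $nq<2Z\le\omega q$, so $F(t)\wedge H(t)=1$. This proves \eqref{eq:Y}.\hfill$\blacksquare$

\medskip
All rules hold, so the twelve sequences form the required run.
\end{proof}

\section{Interleaving the Tracks in One LTF}\label{sec:single}

We now simulate any network with $R$ tracks by a single LTF. The loss in memory and in time is a factor that depends only on $R$. The argument adapts the block encoding of~\cite{dmm2026} to rules with long delays. Put $g=2^{2R+4}$ and define $2R+2$ \emph{slots}
\[
\pi(s)=2^{s+1}+1\qquad(s\in[2R+2]).
\]
Every slot lies in $(0,g)$ and is $1$ modulo $4$. The differences $\pi(s)-\pi(s')$ over ordered pairs $s\ne s'$ are distinct nonzero integers of absolute value less than $g/2$. They are therefore distinct and nonzero modulo $g$.

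Encode sequences $y_1,\ldots,y_R$ as one string $(\hat z_n)_{n\in\mathbb Z}$ by setting, for $t\in\mathbb Z$ and $a\in[R]$,
\begin{equation}\label{eq:encode}
\hat z_{gt}=\hat z_{gt+\pi(2R+1)}=\hat z_{gt+\pi(2R+2)}=1,\qquad
\hat z_{gt+\pi(2a-1)}=\hat z_{gt+\pi(2a)}=y_a(t).
\end{equation}
All other entries are zero. We call the bits $\hat z_{gt}$ \emph{markers}. Track $a$ will be computed in slot $2a-1$ and copied to slot $2a$, from which the rules read it.

Given $T$, choose $n_0\in[g-1,2g-2]$ and an integer $\tau$ with
\begin{equation}\label{eq:tau}
n_0+T=g\tau+\pi(2R).
\end{equation}
Then $T/g\le\tau\le T/g+2$. The \emph{prompt} of a run is $(\hat z_{n_0-d+1},\ldots,\hat z_{n_0})$. It depends only on the values of the run at times $t\le1$.

\begin{lemma}\label{lem:single}
Let $d\ge g(D+1)$. For every network with $R$ tracks and memory at most $D$, there is $w\in\mathbb Q^d$ such that $f_w^T$ maps the prompt of every run of length $\tau$ to the output of that run.
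\end{lemma}

\begin{proof}
We define coefficients $\alpha_1,\ldots,\alpha_d$ according to the residue of the lag modulo $4$. Coefficients that are not mentioned are zero. For residue $0$, set
\[
\alpha_{g\ell+\pi(2a-1)-\pi(2b)}=W_{ab}(\ell),\qquad \alpha_{\pi(2a)-\pi(2a-1)}=1,
\]
where $a,b\in[R]$ and $0\le\ell\le D$, with $b<a$ if $\ell=0$. These lags lie in $[d]$. They are distinct and not divisible by $g$, by the property of slot differences. Let $B=4(1+\sum_{4\mid\ell}|\alpha_\ell|)$. For residues $1$ and $3$, set
\begin{gather*}
\alpha_{\pi(2a-1)}=B-h_a,\qquad\alpha_{\pi(2a)}=B-1\qquad(a\in[R]),\\
\alpha_{\pi(s)}=B,\qquad\alpha_{g-\pi(s)}=B/2\qquad(s\in\{2R+1,2R+2\}).
\end{gather*}
Let $\Gamma$ be the sum of the absolute values of all coefficients defined so far. Set $\alpha_\ell=-\Gamma$ for every $\ell<g$ with $\ell\equiv2\pmod4$.

Fix a run of length $\tau$, and let $n=gt+\rho$ with $1\le t\le\tau$ and $0\le\rho<g$. We show that
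\begin{equation}\label{eq:step}
\hat z_n=\ind{\sigma\ge B},\qquad\text{where }\sigma=\sum_{\ell=1}^d\alpha_\ell\hat z_{n-\ell}.
\end{equation}
Markers enter $\sigma$ through lags congruent to $\rho$ modulo $g$. Slots enter through lags congruent to $\rho-1$ modulo $4$.

\emph{Case $\rho\equiv1\pmod4$.} The markers contribute $\alpha_\rho$. If $\rho$ is not a slot, then $\sigma<B/4$. If $\rho=\pi(s)$, then slot $s'$ is read only through coefficients assigned to the ordered pair $(s,s')$. Hence
\[
\sigma=\begin{cases}
B-h_a+\sum_{b,\ell}W_{ab}(\ell)y_b(t-\ell),&s=2a-1\le2R,\\
B-1+y_a(t),&s=2a\le2R,\\
B,&s>2R.
\end{cases}
\]
Each value agrees with \eqref{eq:network} and \eqref{eq:encode}.

\emph{Case $\rho\equiv2\pmod4$.} The latest marker contributes $-\Gamma$, so $\sigma\le0$.

\emph{Case $\rho\equiv3\pmod4$.} The markers contribute at most $B/2$ and the slots contribute at most $0$.

\emph{Case $\rho\equiv0\pmod4$.} If $\rho=0$, the markers contribute zero, and the two constant slots at time $t-1$ contribute $B$. If $\rho\ne0$, the markers contribute less than $B/4$. The two coefficients $B/2$ cannot both meet a slot, since this would give
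\[
\rho\equiv\pi(s)-\pi(2R+1)\equiv\pi(s')-\pi(2R+2)\pmod g
\]
for some $s,s'$, contradicting the distinctness of differences. Thus $\sigma<3B/4$.

This proves \eqref{eq:step}. Put $w_\ell=\alpha_\ell/B$. By induction on $i\le T$, the recurrence \eqref{eq:model} started from the prompt generates $z_i=\hat z_{n_0+i}$. By \eqref{eq:tau}, $z_T=y_R(\tau)$.
\end{proof}

\section{Choosing the Parameters}\label{sec:parameters}

It remains to choose the number of periods, the length of a round, and the number of zones.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d_0=\min\{d,T\}$. We prove that
\begin{equation}\label{eq:general}
\VC(\F_{d,T})=\Omega\Bigl(d\min\Bigl\{d,\ \sqrt T,\ \frac{T}{\sqrt{d_0}\log(2d_0)}\Bigr\}\Bigr).
\end{equation}
The last term of the minimum is always at least $\sqrt T/\log(2T)$, and it is at least $\sqrt T/2$ when $T\ge d\log^2d$. So \eqref{eq:general} implies both assertions.

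First suppose that $d$ or $T$ is bounded by an absolute constant. The weight vectors $0$ and $(1,0,\ldots,0)$ give different outputs on the all-ones prompt, so $\VC(\F_{d,T})\ge1$. This settles bounded $d$. If $T\le d$, set $w_\ell=0$ for $\ell<T$. For $T\le\ell\le d$, the prompt with a single $1$ at index $T-\ell$ then has output $\ind{w_\ell\ge1}$. Hence $\VC(\F_{d,T})\ge\max\{1,d-T+1\}\ge d/T$, which settles bounded $T$.

Now take $R=12$ in Section~\ref{sec:single}, let $D=\lfloor d/g\rfloor-1$, and let $\tau$ be given by \eqref{eq:tau}. We may assume that $D$ and $\tau$ exceed a large constant, so $D=\Theta(d)$ and $\tau=\Theta(T)$. Put
\[
D_0=\min\{D,\tau\},\qquad k=\min\{D,\sqrt\tau\}\le D_0.
\]
Let $r$ be the largest positive integer for which $M=2^r$ satisfies
\begin{equation}\label{eq:choose-r}
864\,r^2M^2\le D_0\qquad\text{and}\qquad M\le2D_0/k.
\end{equation}
Both conditions hold for $r=1$. Set
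\[
\Lambda=\Bigl\lfloor\frac{D_0}{24rM}\Bigr\rfloor,\qquad q_0=2r\Lambda,\qquad
m=\Bigl\lfloor\min\Bigl\{\frac{q_0}2,\frac{\tau}{3q_0}\Bigr\}\Bigr\rfloor,\qquad
U=1+\Bigl\lfloor\frac{D-3Z}{Z+\tau}\Bigr\rfloor.
\]
Then $\Lambda\ge36rM$ and $D_0/24\le Mq_0\le D_0/12$. It follows that $m\ge1$, that \eqref{eq:conditions} holds, and that $Z\le D_0/6$. Consequently $U\ge\max\{1,D/(4\tau)\}$, so $UD_0\ge D/4$. The memory $(U-1)(Z+\tau)+3Z$ is at most $D$.

For $\iota\in\cX$, let $x^\iota$ be the prompt of the run in Lemma~\ref{lem:network}. It does not depend on $\lambda$. By Lemma~\ref{lem:single}, for every $\lambda$ there is one vector $w$ with $f_w^T(x^\iota)=\lambda(\iota)$ for all $\iota$. The prompts are therefore distinct and shattered, and \eqref{eq:index} gives
\begin{equation}\label{eq:count}
\VC(\F_{d,T})\ge UMq_0m/8\ge Dm/768.
\end{equation}

We finally estimate $m$. By \eqref{eq:choose-r}, $q_0\ge D_0/(24M)\ge k/48$. Since $r+1$ violates \eqref{eq:choose-r} and $r=O(\log D_0)$, either $M>D_0/k$ or $M=\Omega(\sqrt{D_0}/\log D_0)$. Thus $q_0=O(\max\{k,\sqrt{D_0}\log D_0\})$. Using $\tau/k\ge k$, we obtain
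\[
m=\Omega\Bigl(\min\Bigl\{k,\frac{\tau}{\sqrt{D_0}\log D_0}\Bigr\}\Bigr).
\]
Substituting this into \eqref{eq:count} proves \eqref{eq:general}.
\end{proof}

\section{Counting the Trajectories}\label{sec:upper}

The proof of Theorem~\ref{thm:upper} has three parts. We describe the subset sums of the first $k$ weights, count the transcripts of a query game involving these sums, and express autoregressive generation as such a game.

In this section $w=(w_0,\ldots,w_d)\in\mathbb R^{d+1}$, and the update rule is $z_t=\ind{w_0+\sum_{\ell=1}^dw_\ell z_{t-\ell}\ge0}$. The model \eqref{eq:model} has $w_0=-1$. We call $w\cdot v$ the \emph{score} of a vector $v$, and we put $L=4(d+1)$.

Homogeneous halfspaces in $\mathbb R^e$ have VC dimension $e$. By the Sauer--Shelah lemma~\cite{sauer1972}, for any $v_1,\ldots,v_s\in\mathbb R^e$,
\begin{equation}\label{eq:sauer}
\bigl|\{(\ind{y\cdot v_i\ge0})_{i\in[s]}:y\in\mathbb R^e\}\bigr|\le(s+1)^e.
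\end{equation}
Say that a list of vectors \emph{covers} $b$ if $b$ is a linear combination of its members with real coefficients in $[-L,L]$. The empty list covers only the zero vector.

\begin{lemma}\label{lem:cover}
Let $1\le e\le d+1$ and $b_1,\ldots,b_s\in\{-2,\ldots,2\}^e$. If no $b_i$ is covered by $b_1,\ldots,b_{i-1}$, then $s<3e$.
\end{lemma}

\begin{proof}
Otherwise we may assume $s=3e$. The sums $\sum_i\beta_ib_i$ with $\beta\in\{0,\ldots,L\}^s$ are distinct. Indeed, if two were equal, solving for the last vector whose coefficients differ would show that its predecessors cover it. Each coordinate of such a sum is an integer in $[-6Le,6Le]$. Hence $(L+1)^{3e}\le(12Le+1)^e\le(3L^2+1)^e$, which is false.
\end{proof}

\subsection{The Scales of the First Weights}

Fix $k\in[d]$, and let $\cA\subseteq\{0,1\}^{d+1}$ consist of the vectors supported on coordinates $1,\ldots,k$. All ties below are broken lexicographically. Let
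\[
\Delta=\{|w\cdot(a-a')|:a,a'\in\cA\}.
\]
Define the \emph{scales} by $\rho_1=\max\Delta$ and, as long as $\rho_j>0$,
\[
\rho_{j+1}=\max\{\delta\in\Delta:\delta\le\rho_j/(2L)\}.
\]
Let $J\ge0$ be the number of positive scales, so that $\rho_{J+1}=0$. For $j\in[J]$, $a\in\cA$, and an integer $h$ with $|h|\le2L^3$, let $c_j(a,h)$ be the element $c\in\cA$ of least score among those satisfying
\begin{equation}\label{eq:grid}
w\cdot(c-a)\ge h\rho_j/(2L).
\end{equation}
If there is no such element, let $c_j(a,h)=0$.

The \emph{type} of $w$ is the list of bits $\ind{w\cdot u\ge0}$, over all integer vectors $u$ supported on coordinates $1,\ldots,k$ with $\|u\|_\infty\le3L^3$. By \eqref{eq:sauer}, there are at most $L^{O(k^2)}$ types. The next lemma shows that there are few scales, and that one small integer refines an approximation from one scale to the next.

\begin{lemma}\label{lem:scales}
\textup{(a)} $J<3k$.

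\textup{(b)} The type determines $J$, the maps $c_j$, and all comparisons between scores of elements of $\cA$.

\textup{(c)} If $j\in[J]$ and $a,b\in\cA$ satisfy $|w\cdot(b-a)|\le L^2\rho_j$, then there is an integer $h$ with $|h|\le2L^3$ such that $0\le w\cdot(b-c_j(a,h))\le\rho_{j+1}$.
\end{lemma}

\begin{proof}
For $j\in[J]$, let $u_j$ be the first vector in $\cA-\cA$ with score $\rho_j$. If $u_{j+1},\ldots,u_J$ covered $u_j$, then
\[
\rho_j\le L\sum_{i>j}\rho_i\le\frac{L}{2L-1}\rho_j<\rho_j.
\]
So Lemma~\ref{lem:cover} applies to $u_J,\ldots,u_1$ with $e=k$, proving (a).

The type determines all comparisons among the scores of $u$ and $2Lu$ for $u\in\cA-\cA$. It therefore determines $J$ and the vectors $u_j$. Condition \eqref{eq:grid} says that $2L(c-a)-hu_j$ has nonnegative score, and the entries of this vector have absolute value at most $3L^3$. This proves (b).

For (c), take $h=\lfloor2L\,w\cdot(b-a)/\rho_j\rfloor$ and $c=c_j(a,h)$. The vector $b$ satisfies \eqref{eq:grid}, so $0\le w\cdot(b-c)<\rho_j/(2L)$. Since $w\cdot(b-c)\in\Delta$, it is at most $\rho_{j+1}$.
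\end{proof}

\subsection{A Query Game}

A \emph{query} is a vector $v\in\{0,1\}^{d+1}$, and its \emph{answer} is the set $\{a\in\cA:w\cdot(v+a)\ge0\}$. A \emph{strategy} asks a list of queries in each round, chosen deterministically from the answers of earlier rounds. The \emph{transcript} is the list of all answers. Applying \eqref{eq:sauer} directly to all vectors $v+a$ would cost about $dk$ bits in every round. The next lemma pays a cost of this order only once.

\begin{lemma}\label{lem:game}
Fix a strategy with $E$ rounds and at most $N\ge1$ queries in total. As $w$ ranges over $\mathbb R^{d+1}$, it produces at most $(NL)^{O(d(k+E))}$ transcripts.
\end{lemma}

\begin{proof}
We describe a decoder that assigns a short list of candidates to each query. It is given the type of $w$ and an \emph{advice} set of integer triples $(\nu,j,h)$, where $\nu\in[N]$, $2\le j\le J$, and $|h|\le2L^3$. There is at most one triple for each pair $(\nu,j)$.

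The decoder maintains lists $B_2,\ldots,B_J$, initially empty, and processes the queries in order. On the $\nu$th query $v$, it sets $a_1=0$ and performs the following two steps for $j=2,\ldots,J$.
\begin{enumerate}
\item If the advice contains a triple $(\nu,j,h)$, append $v+c_{j-1}(a_{j-1},h)$ to $B_j$.
\item Let $a_j$ be the first $a\in\cA$ such that $B_j$ covers $v+a$. If there is none, let $a_j=0$.
\end{enumerate}
With $a_{\min}$ the element of $\cA$ of least score, the candidates for this query are
\[
\cC_\nu=\{a_{\min}\}\cup\{c_j(a_j,h):j\in[J],\ |h|\le2L^3\}.
\]
By Lemma~\ref{lem:scales}, $|\cC_\nu|\le L^{O(1)}$, and $\cC_\nu$ is determined by the type, the advice, and the first $\nu$ queries.

\medskip\noindent\textbf{Claim.} For every $w$, there is an advice set of at most $9k(d+1)$ triples with the following property. Whenever the answer to the $\nu$th query is nonempty, $\cC_\nu$ contains a member of that answer of least score.

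\noindent\emph{Proof.}
We choose the advice while running the decoder. We maintain that every $b\in B_j$ satisfies $|w\cdot b|\le\rho_j$ and is not covered by its predecessors in $B_j$. Lemma~\ref{lem:cover} then gives $|B_j|<3(d+1)$. Together with $J<3k$, this bounds the number of triples. It also shows that
\begin{equation}\label{eq:covered}
|w\cdot b|\le3(d+1)L\rho_j=\tfrac34L^2\rho_j\qquad\text{for every $b$ covered by $B_j$}.
\end{equation}

Consider the $\nu$th query $v$. If its answer is empty or equals $\cA$, we add no triples; in the latter case $a_{\min}$ is the required candidate. Otherwise, let $a^+$ have least score in the answer, and let $a^-$ have greatest score in its complement in $\cA$. Put $\gamma=w\cdot(a^+-a^-)$. Then $\gamma\in\Delta$ and
\begin{equation}\label{eq:gap}
0\le w\cdot(v+a^+)<\gamma.
\end{equation}
Let $j^*\in[J]$ satisfy $\rho_{j^*+1}<\gamma\le\rho_{j^*}$. We arrange, by induction on $j\le j^*$, that
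\begin{equation}\label{eq:anchor}
|w\cdot(a^+-a_j)|\le L^2\rho_j.
\end{equation}
This holds for $j=1$ by the definition of $\rho_1$. Suppose that it holds for $j$. Lemma~\ref{lem:scales}(c) gives $h$ such that $c=c_j(a_j,h)$ satisfies
\begin{equation}\label{eq:refine}
0\le w\cdot(a^+-c)\le\rho_{j+1}.
\end{equation}

If $j<j^*$, then $\gamma\le\rho_{j+1}$, and \eqref{eq:gap} and \eqref{eq:refine} give $|w\cdot(v+c)|\le\rho_{j+1}$. Add the triple $(\nu,j+1,h)$ exactly when $B_{j+1}$ does not already cover $v+c$. This preserves the invariant. In either case $B_{j+1}$ now covers $v+c$, so it also covers $v+a_{j+1}$. By \eqref{eq:covered} and \eqref{eq:gap},
\[
|w\cdot(a^+-a_{j+1})|\le\rho_{j+1}+\tfrac34L^2\rho_{j+1}\le L^2\rho_{j+1},
\]
which is \eqref{eq:anchor} for $j+1$.

If $j=j^*$, then $\rho_{j+1}<\gamma$, and \eqref{eq:refine} gives $w\cdot a^-<w\cdot c\le w\cdot a^+$. Thus $c\in\cC_\nu$ belongs to the answer and has least score there. We add no further triples for this query.\hfill$\blacksquare$

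\medskip
Assign to every $w$ an advice set as in the claim. There are at most $L^{O(k^2)}$ types and $(NL)^{O(dk)}$ advice sets. Fix one of each, and consider only the vectors $w$ that have this type and this advice.

The answers of the earlier rounds determine the queries of the current round, and hence their candidate sets. By the claim, the answer to the $\nu$th query $v$ equals
\[
\{a\in\cA:\ w\cdot a\ge w\cdot c\text{ for some $c\in\cC_\nu$ with }w\cdot(v+c)\ge0\}.
\]
The comparisons $w\cdot a\ge w\cdot c$ are fixed by the type. The answers of the round are therefore determined by the signs of at most $NL^{O(1)}$ fixed linear forms in $w$. By \eqref{eq:sauer}, they take at most $(NL)^{O(d)}$ values. Multiplying over the rounds, types, and advice sets, and using $k\le d$, proves the lemma.
\end{proof}

\subsection{From Queries to Trajectories}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
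Suppose that $n\ge1$ prompts are shattered. By \eqref{eq:sauer}, there are at most $(2^d+1)^{d+1}$ threshold rules on $\{0,1\}^d$. Hence $n\le(d+1)^2$, which is the counting bound of~\cite{joshi2025}. It remains to prove $n=O(d\sqrt T\log(2d))$ for $T\le d^2$.

Let $k=\lceil\sqrt T\rceil\le d$. Divide $[T]$ into $E=\lceil T/k\rceil\le k$ consecutive epochs of at most $k$ steps. We give a strategy that learns one epoch of all $n$ trajectories in each round.

Suppose that the trajectories are known up to time $t_0$, the end of the previous epoch, with $t_0=0$ initially. For each trajectory $z$ and each time $t$ in the current epoch, ask the query $v$ given by
\[
v_0=1,\qquad
v_\ell=\begin{cases}0,&1\le\ell<t-t_0,\\ z_{t-\ell},&t-t_0\le\ell\le d.\end{cases}
\]
These queries involve only known bits. Let $a_\ell=z_{t-\ell}$ for $1\le\ell<t-t_0$, and $a_\ell=0$ otherwise. Then $a\in\cA$ and $z_t=\ind{w\cdot(v+a)\ge0}$. So the answer to $v$ determines $z_t$ from $z_{t_0+1},\ldots,z_{t-1}$. By induction on $t$, the answers of the round determine the whole epoch.

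The strategy asks $N=nT$ queries, and its transcript determines all $n$ outputs. Lemma~\ref{lem:game} gives
\[
2^n\le(nTL)^{O(dk)}.
\]
Since $nTL\le4(d+1)^5$ and $k\le2\sqrt T$, we conclude that $n=O(d\sqrt T\log(2d))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bartlett2019}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{baum1989}
E.~B. Baum and D.~Haussler.
What size net gives valid generalization?
\emph{Neural Computation}, 1, 1989.

\bibitem{blumer1989}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36, 1989.

\bibitem{cosnard1992}
M.~Cosnard, M.~Tchuente, and G.~Tindo.
Sequences generated by neuronal automata with memory.
\emph{Complex Systems}, 6, 1992.

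\bibitem{dmm2026}
I.~Doron-Arad, I.~Mehalel, and E.~Mossel.
On the VC dimension of autoregressive linear threshold functions.
arXiv:2610.36970, 2026.

\bibitem{dmm2026online}
I.~Doron-Arad, I.~Mehalel, and E.~Mossel.
A theory of online learning with autoregressive chain-of-thought reasoning.
arXiv:2605.06819, 2026.

\bibitem{erdos1963}
P.~Erd\H{o}s and A.~R\'enyi.
On two problems of information theory.
\emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 8, 1963.

\bibitem{hanneke2026}
S.~Hanneke, I.~Mehalel, and S.~Moran.
Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end.
arXiv:2604.12013, 2026.

\bibitem{joshi2025}
N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro.
A theory of learning with autoregressive chain of thought.
In \emph{COLT}, 2025. arXiv:2503.07932.

\bibitem{magen2026}
R.~Magen, N.~Joshi, and G.~Vardi.
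The surprising expressivity of a single neuron with autoregressive chain-of-thought.
arXiv:2610.17283, 2026.

\bibitem{radzik1992}
T.~Radzik.
Newton's method for fractional combinatorial optimization.
In \emph{FOCS}, 1992.

\bibitem{sauer1972}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13, 1972.

\bibitem{tenneti2015}
S.~V. Tenneti and P.~P. Vaidyanathan.
Nested periodic matrices and dictionaries: New signal representations for period estimation.
\emph{IEEE Transactions on Signal Processing}, 63, 2015.

\end{thebibliography}
\end{document}
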